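\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Exact thresholds for event--related desynchronization in diffusively coupled Stuart--Landau oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a common periodic stimulus, of unrestricted waveform and amplitude, can hold identical Stuart--Landau oscillators with all-to-all diffusive coupling in a stable desynchronized state. Let $a>0$ be the Hopf parameter, $A>0$ the coupling strength, $c$ the nonisochronicity and $\kappa=\sqrt{1+c^2}$. For $|c|\le\sqrt3$, some stimulus sustains exactly $m\ge2$ groups of prescribed sizes if and only if $A<m\kappa a/(m\kappa+2-\kappa)$. The least possible number of groups therefore diverges as $A$ rises to $a$. For $|c|>\sqrt3$, every partition can be sustained at every coupling strength. If $m\ge3$ groups can be sustained and $A<a$, then any hyperbolic attractor of an orientation-preserving diffeomorphism of $\R^{2m-1}$ can be reproduced, on a small scale, in the motion of the groups.
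\end{abstract}

\maketitle

A sensory or motor event can weaken a brain rhythm by breaking the synchrony of the neurons that generate it. This is known as event--related desynchronization (ERD) \cite{PL}. Sheeba, Chandrasekar and Lakshmanan \cite{SCL,SCL2} proposed to model ERD by a diffusively coupled population in which every oscillator receives the same external signal. Their simulations showed that such a signal can detach a group from a synchronized population. For Stuart--Landau (SL) oscillators they assumed a large group locked to a sinusoidal event and found approximate bifurcation boundaries for a small second group, whose separated steady state is stable only if $|c|>1$. This raises two questions. How strong may the coupling be before no event can keep the population split? And into which states can an event split it?

Clusters of unforced SL oscillators have been studied by bifurcation analysis and simulation, for real diffusive coupling \cite{DN} and for complex coupling \cite{HR,KHK}. Recent work gives sufficient conditions for the synchronization of unforced isochronous networks \cite{CH}, and an exact reduction for isochronous populations with multiplicative forcing \cite{Tok}. Clusters have also been designed in phase models, by feedback \cite{KK}, by pulse trains \cite{WM} and by vibrating the individual connections \cite{Qin}. To our knowledge, no necessary and sufficient condition is available for the full amplitude model with a common additive stimulus.

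In this Letter we give such a condition for the population
\begin{equation}\label{model}
\dot z_j=F(z_j)+A(\langle z\rangle-z_j)+Y(t),\qquad
F(z)=(a+i\omega)z-(1+ic)|z|^2z,
\end{equation}
where $j=1,\dots,N$ and $\langle z\rangle=N^{-1}\sum_jz_j$. The parameters $a,A$ are positive and $\omega,c$ are real. The stimulus $Y$ is a bounded measurable complex function of time alone, so there is no feedback. We identify $\C$ with $\R^2$ and put
\[
\kappa=\sqrt{1+c^2},\qquad \alpha=a-A .
\]

Fix a partition of the oscillators into $m\ge2$ nonempty groups, containing fractions $w_1,\dots,w_m$ of the population. The case $m=N$ is complete desynchronization. Let $E\cong\C^m$ be the subspace on which the members of each group coincide, and let $E^\circ\subset E$ be the part on which different groups have different states. Both sets are invariant. By an \emph{attractor} we mean a nonempty compact invariant set of the period map that is asymptotically stable. Define
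\begin{equation}\label{Am}
A_m=\frac{m\kappa a}{m\kappa+2-\kappa}\quad\text{if }|c|\le\sqrt3,
\qquad A_m=\infty\quad\text{if }|c|>\sqrt3 .
\end{equation}

\begin{theorem}\label{T1}
(a) If $A<A_m$, there is a smooth periodic stimulus for which (\ref{model}) has a periodic solution in $E^\circ$ that is exponentially stable in $\C^N$. Every initial state with pairwise distinct $z_j$, however close to synchrony, can be brought into its basin by a preliminary stimulus of finite duration, which depends on that state.

(b) If $A\ge A_m$, no periodic stimulus produces an attractor contained in $E^\circ$. If $A>A_m$, then for every stimulus, periodic or not, and almost every initial state in $E$, the least distance between two groups has lower limit zero as $t\to\infty$.
\end{theorem}

The threshold depends on the number of groups but not on their sizes. For $|c|<\sqrt3$ it \emph{increases} with $m$, so the two-group state of \cite{SCL} is the first to be ruled out as the coupling grows, at $A_2=2\kappa a/(\kappa+2)$. For $A<a$, a stable split into $m$ groups is possible exactly when
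\[
m>\frac{(2-\kappa)A}{\kappa(a-A)} .
\]
For example, at $c=0$ and $A=0.95a$ a periodic event can sustain twenty groups, but no number from two to nineteen.

The separated groups need not move periodically. To state what else they can do, note that every map and vector field on $\C^N$ used below commutes with permutations of the oscillators. It therefore preserves $E$, and its derivative at a point of $E$ splits into \emph{blocks}. One block, of size $2m$, acts on $E$. Each group with more than one member contributes a $2\times2$ \emph{transverse} block, which acts on the displacements of its members when these sum to zero.

\begin{theorem}\label{T2}
Let $m\ge3$ and $A<\min(a,A_m)$. Let $\mathbb B\subset E\cong\R^{2m}$ be compact and convex. Let $f$ be a smooth embedding of a neighborhood of $\mathbb B$ into $E$, with constant positive Jacobian determinant. For every integer $s\ge1$ and every $\eta>0$ there are a smooth periodic stimulus, a point $z^*$ and a scale $\epsilon>0$ such that $z^*+\epsilon\mathbb B\subset E^\circ$ and the period map $\phi$ satisfies
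\[
\big\|\epsilon^{-1}\big(\phi(z^*+\epsilon\,\cdot)-z^*\big)-f\big\|_{C^s(\mathbb B)}<\eta .
\]
All transverse blocks of $D\phi$ have norm less than one on $z^*+\epsilon\mathbb B$.
\end{theorem}

In particular, let $g$ be an orientation-preserving diffeomorphism of $\R^{2m-1}$, and take $f(u,v)=(g(u),\beta v/\det Dg(u))$ with $\beta>0$ small. Hyperbolic attractors and normally hyperbolic attracting tori persist under perturbation, so any such attractor of $g$ occurs in (\ref{model}). A product of $m-1$ Plykin maps \cite{Ply} and a contraction gives a hyperbolic attractor with $m-1$ positive Lyapunov exponents.

We first prove Theorem~\ref{T1}(b). The obstruction is that stability requires contraction of volume in $E$, and the damping which supplies this contraction also draws the groups together.

\begin{proof}[Proof of Theorem~\ref{T1}(b)]
Here $1\le\kappa\le2$. For two groups with states $z_k\ne z_l$, put $p=(z_k+z_l)/2$ and $d=(z_k-z_l)/2$. The stimulus and the mean field cancel in the difference, and
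\[
\dot d=(\alpha+i\omega)d-(1+ic)\big(2|p|^2d+p^2\bar d+|d|^2d\big).
\]
Therefore
\begin{equation}\label{pair}
\frac{\mathrm d}{\mathrm dt}\log|d|\le\alpha-(2-\kappa)|p|^2-|d|^2
\le\alpha-\frac{2-\kappa}{2}\big(|z_k|^2+|z_l|^2\big).
\end{equation}
If $A\ge a$, the first inequality forces $d\to0$. This settles the case $\kappa=2$, where $A_m=a$. (The condition $|c|\le\sqrt3$ is the known monotonicity condition for the Ginzburg--Landau nonlinearity \cite{OY}.)

Now let $\kappa<2$. Let $J(t)$ be the Jacobian determinant of the time-$t$ map on $E$. Let $\Lambda$ be the average of $\log|z_k-z_l|$ over pairs of groups, and put $R=m^{-1}\sum_{k=1}^m|z_k|^2$. The divergence of $F$ is $2a-4|z|^2$, and that of the coupling on $E$ is $-2(m-1)A$. Liouville's formula and (\ref{pair}) give
\begin{equation}\label{div}
\frac{\mathrm d}{\mathrm dt}\log J=2m\alpha+2A-4mR,\qquad
\dot\Lambda\le\alpha-(2-\kappa)R .
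\end{equation}
Eliminating $R$, we find
\begin{equation}\label{key}
(2-\kappa)\log J(t)\ge2(m\kappa+2-\kappa)(A-A_m)\,t+4m\big[\Lambda(t)-\Lambda(0)\big].
\end{equation}

Suppose that $A\ge A_m$ and that $\Omega\subset E^\circ$ is an attractor. Take a compact neighborhood $U$ of $\Omega$ in $E^\circ$ that is uniformly attracted to it. The period map is injective, so the images of $U\setminus\Omega$ avoid $\Omega$ while converging to it. Their volumes therefore tend to zero. But $U\setminus\Omega$ has positive volume, and (\ref{key}) bounds the Jacobians of the iterates away from zero. This is a contradiction.

Finally let $A>A_m$, and let the stimulus be arbitrary. Consider the initial states in $E$ of norm at most $n$ whose groups stay at least $1/n$ apart for all $t\ge0$. The cubic damping keeps their images in a fixed bounded set, while (\ref{key}) gives $J\to\infty$ uniformly. Hence these states form a null set for every $n$.
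\end{proof}

For the converse, we show that (\ref{key}) can be saturated to leading order, and that the resulting volume contraction can be shared among all directions. Negative divergence is a classical condition in vibrational control \cite{Mee}. Here, however, the only available control is one signal common to the whole population. We use the limiting techniques of geometric control \cite{Jur} to find out what it can do.

Let $\cS$ be the closure of the set of time-$T$ maps of (\ref{model}), over all $T>0$ and all smooth $Y$ with compact support in $(0,T)$. Convergence always means convergence with all derivatives on compact sets. Then $\cS$ is a semigroup. Approximation in $L^1$ shows that it contains the time-$T$ map of every bounded stimulus. Short pulses give the common translations $z_j\mapsto z_j+b$.

The choice $Y=\dot p-F(p)$, with $z_j=p+\xi_j$, turns (\ref{model}) into
\begin{equation}\label{xi}
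\dot\xi_j=DF(p)\xi_j-(1+ic)\big(2p|\xi_j|^2+\bar p\xi_j^2+|\xi_j|^2\xi_j\big)+A(\langle\xi\rangle-\xi_j),
\end{equation}
where $DF(p)\xi=(a+i\omega)\xi-(1+ic)(2|p|^2\xi+p^2\bar\xi)$. Any bounded measurable $p$ is an $L^1$ limit of uniformly bounded smooth functions with compact support in $(0,T)$. So $\cS$ contains the time-$T$ map of (\ref{xi}) for every such $p$. Below, a planar map or vector field acts on $\C^N$ by acting identically on each oscillator.

\begin{lemma}\label{Llin}
There is a constant $K>0$ such that $e^{-2\tau}L\in\cS$ whenever $L\in SL_2(\R)$ and $\kappa\tau\ge\log\|L\|+K$.
\end{lemma}

\begin{proof}
Take $p(t)=\rho\,u(\rho^2t)$ with $|u|=1$, for a time $\tau/\rho^2$, and let $\rho\to\infty$. In the time $s=\rho^2t$, the limit of (\ref{xi}) is $\xi'=-(1+ic)(2\xi+u^2\bar\xi)$. With $\xi=e^{-2(1+ic)s}\eta$ this reads
\[
\eta'=-(1+ic)u^2e^{4ics}\bar\eta=\kappa e^{i\vartheta(s)}\bar\eta ,
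\]
and we may choose the angle $\vartheta(s)$ freely. A constant angle produces any positive symmetric $P\in SL_2(\R)$ in time $\kappa^{-1}\log\|P\|$. Thus $\cS$ contains $e^{-2(1+ic)\tau}P_n\cdots P_1$ whenever $\sum\log\|P_k\|=\kappa\tau$.

If $P_1$ and $P_2$ do not commute, polar decomposition makes $P_3^{-1}P_2P_1$ a nontrivial rotation for some positive $P_3$. Replacing $P_1$ by $P_1^t$, $0\le t\le1$, gives an arc of rotations. Taking powers, every rotation is a product of positive matrices with $\sum\log\|P_k\|\le K$, for a fixed $K$. Now use the polar decomposition of $e^{2ic\tau}L$, and fill any remaining time with a pair $PP^{-1}$.
\end{proof}

In particular, $\lambda L\in\cS$ for all small $\lambda>0$, uniformly for $L$ in a compact set of planar matrices with positive determinant. This lets us work for a while up to a change of scale. Call a smooth family $\Phi_\theta$ of maps of $\C^N$, with $\theta$ in a compact box, \emph{attainable} if for every $\delta>0$ it is a limit, jointly in $(\theta,\zeta)$, of families
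\[
\zeta\mapsto\lambda^{-1}\phi_\theta(\delta\zeta).
\]
Here $\phi_\theta\in\cS$ depends smoothly on $\theta$, and $\lambda>0$ is independent of $\theta$. Since $\delta$ is arbitrary, compositions of attainable families are attainable. So are their limits. Write $\zeta_j=x_j+iy_j$.

\begin{lemma}\label{Lflow}
On compact time intervals, the flows of the following fields are attainable: the divergence-free affine planar fields, the shear $S_j=ix_j^2$, and
\[
V_j=i\big(\langle x^2\rangle-2x_j\langle x\rangle\big).
\]
\end{lemma}

\begin{proof}
The affine fields are covered by Lemma~\ref{Llin} and the translations. For the others it suffices to treat $\pm S$ and $\pm V$ for $t\ge0$, because $e^{tX}=e^{(t+t_0)X}e^{-t_0X}$.

By Lemma~\ref{Llin} and $\kappa\ge1$, we have $e^{-2K}\diag(\epsilon,\epsilon^3)\in\cS$ for $0<\epsilon<1$. This map takes $\delta\zeta$ to $\Gamma\zeta$, where $\Gamma=\delta_1\diag(\epsilon,\epsilon^3)$ and $\delta_1=e^{-2K}\delta$. Next hold $p$ at the constant value defined by $-(1+ic)(2p+\bar p)=\pm i$, for a time $t'=t\epsilon/\delta_1$, and write $\xi_j=e^{t'DF(p)}\Gamma\zeta_j$. Then $\xi_j=\delta_1\epsilon(x_j+O(\epsilon))$, so the nonlinear terms of (\ref{xi}) equal $\delta_1^2\epsilon^2(\pm ix_j^2+O(\epsilon))$. The coupling keeps its form under this common linear change of variables. Hence
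\[
\frac{\mathrm d\zeta_j}{\mathrm dt}=\pm ix_j^2+O(\epsilon),
\]
with all derivatives on compact sets. Finish with the linear map $\lambda\Gamma^{-1}e^{-t'DF(p)}$, which is in $\cS$ for small $\lambda$. Letting $\epsilon\to0$ gives $\pm S$.

Let $(\Pi\zeta)_j=\langle\zeta\rangle$. Contract to a very small scale and set $p=0$ for a time $t/A$. In the limit, (\ref{xi}) gives the map $e^{(\alpha+i\omega)t/A}e^{t\Pi}$. Lemma~\ref{Llin} removes the first factor, so $e^{t\Pi}$ is attainable for $t\ge0$. A direct substitution shows that $e^{-\beta S}e^{t\Pi/|\beta|}e^{\beta S}$ is the time-$t$ flow of $|\beta|^{-1}(\Pi+\beta V)$. Letting $\beta\to\pm\infty$ gives $\pm V$.
\end{proof}

The field $V$ comes from the coupling, and it allows us to pass perturbations from one group to another. Let $\mathfrak g$ be the Lie algebra generated by the fields of Lemma~\ref{Lflow}. Fix a point $\zeta^*\in E^\circ$ with real group positions $x_1^*,\dots,x_m^*$ and with $\langle\zeta^*\rangle=0$. Let $\mathfrak h$ be the Lie algebra of derivatives $DX(\zeta^*)$ of those $X\in\mathfrak g$ that vanish at $\zeta^*$.

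\begin{lemma}\label{Llie}
The algebra $\mathfrak g$ contains every planar Hamiltonian field with a polynomial Hamiltonian. The algebra $\mathfrak h$ contains the direct sum of a copy of $\mathfrak{sl}_2$ on each transverse block and an algebra acting on $E$. The latter is $\mathfrak{sl}_{2m}$ if $m\ge3$, and a conjugate of $\mathfrak{sp}_4$ if $m=2$.
\end{lemma}

\begin{proof}
We have all Hamiltonians of degree at most two, and also $x^3$. The homogeneous polynomials of each degree form an irreducible $\mathfrak{sl}_2$-module, and $\{x^n,y^3\}=3nx^{n-1}y^2$. The first statement follows by induction. By polynomial interpolation, $\mathfrak h$ then contains $\diag(B_1,\dots,B_m)$ on $E$, with transverse blocks $B_k$, for arbitrary $B_k\in\mathfrak{sl}_2$.

Let $\mathfrak h_0$ be the ideal of elements of $\mathfrak h$ whose transverse blocks vanish. Subtracting a constant field from $V$ makes it vanish at $\zeta^*$. Its derivative $W$ then lies in $\mathfrak h_0$. On $E$, its $2\times2$ entries are
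\[
W_{kl}=2w_l(x_l^*-x_k^*)\,e_{21},\qquad e_{21}=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\]
Rescale the $k$th coordinate of $E$ by $\sqrt{w_k}$, which replaces $w_l$ by $\sqrt{w_kw_l}$.

Write $B^{(kl)}$ for the matrix with $B$ in position $(k,l)$ and zeros elsewhere, and $B^\#=(\operatorname{tr}B)I-B$ for the adjugate. For $k\ne l$ put
\[
U_{kl}(B)=B^{(kl)}+(B^\#)^{(lk)} .
\]
Bracket $W$ with $\diag(1,-1)^{(kk)}$ and then with $\diag(1,-1)^{(ll)}$. The result is a nonzero multiple of $U_{kl}(e_{21})$. Conjugation by $(g_1,\dots,g_m)\in SL_2^m$ sends $U_{kl}(B)$ to $U_{kl}(g_kBg_l^{-1})$. Hence $U_{kl}(B)\in\mathfrak h_0$ for every $B$.

If $m\ge3$, then for distinct $k,l,n$,
\[
[U_{kn}(B),U_{nl}(I)]=B^{(kl)}-(B^\#)^{(lk)} .
\]
So $\mathfrak h_0$ contains every $B^{(kl)}$ with $k\ne l$, and these generate $\mathfrak{sl}_{2m}$.

If $m=2$, then $[U_{12}(I),U_{12}(B)]=\diag(-2B,2B)$ for traceless $B$. As $\mathfrak h_0$ is an ideal, it contains both diagonal copies of $\mathfrak{sl}_2$. Together with the $U_{12}(B)$, they span the ten-dimensional algebra that preserves $\mathrm dx_1\wedge\mathrm dy_1-\mathrm dx_2\wedge\mathrm dy_2$.

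In both cases $\mathfrak h_0$ contains $\diag(B_1,\dots,B_m)$. Subtracting it from the element found at the start isolates the transverse blocks.
\end{proof}

We next make the approximations exact at the base point.

\begin{lemma}\label{Lexact}
(i) Let $X_1,\dots,X_n\in\mathfrak g$ vanish at $\zeta^*$, and let $\Phi_\theta=e^{\theta_1X_1}\cdots e^{\theta_nX_n}$, with $\theta$ in a compact box. For every $\delta>0$, the family $\Phi_\theta$ is a limit, near $\zeta^*$, of smooth families $\lambda^{-1}\phi_\theta(\delta\,\cdot)$ with $\phi_\theta\in\cS$ and $\phi_\theta(\delta\zeta^*)=\lambda\zeta^*$.

(ii) There is a closed ball $\mathcal U\subset E$ about $\zeta^*$ with the following property. For every $\delta>0$ there are $\lambda_0>0$ and a smooth family $\chi_v\in\cS$, $v\in\mathcal U$, such that $\chi_v(\delta v)=\lambda_0\zeta^*$ and all blocks of $D\chi_v(\delta v)$ have positive determinant.
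\end{lemma}

\begin{proof}
Consider the fields whose flows are limits of attainable families on every compact set where they are defined. By the Lie--Trotter formula they form a vector space. This space is closed under limits, and under pullback by the flow of any generator $X'$ of $\mathfrak g$. With $X$ it therefore contains $[X',X]=\lim_{t\to0}t^{-1}((e^{tX'})^*X-X)$. So it contains $\mathfrak g$.

Choose $2m$ polynomial Hamiltonian fields whose values at $\zeta^*$ form a basis of $E$. Let $\Psi_u$ be the composition of their flows for small times $u\in\R^{2m}$. The equations $\Psi_u\Phi_\theta(\zeta^*)=\zeta^*$ and $\Psi_u(v)=\zeta^*$ have nondegenerate solutions $u=0$ and $u=u(v)$, the latter for $v$ in a small ball $\mathcal U$. Replace $\Psi_u\Phi_\theta$ and $\Psi_u$ by approximations from $\cS$, rescaled as in the definition of attainability. These preserve $E$. The implicit function theorem gives nearby solutions $u$, smooth in $\theta$ or $v$.
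\end{proof}

The scale lost in these operations must now be regained. This is the only step of the construction in which the threshold appears.

\begin{lemma}\label{Lreturn}
Let $A<A_m$. There is a positive multiple $z^*$ of $\zeta^*$ such that, for every $\lambda>0$, some $\psi\in\cS$ satisfies $\psi(\lambda z^*)=z^*$, with all block determinants of $D\psi(\lambda z^*)$ in $(0,1)$.
\end{lemma}

\begin{proof}
If $A\ge a$, then $\kappa>2$. Take $z^*=\zeta^*$ and $\psi=\diag(\lambda^{-1},\lambda e^{-4\tau})$. By Lemma~\ref{Llin}, this map is in $\cS$ for large $\tau$.

Now let $\alpha>0$. Given an initial state of zero mean, solve (\ref{model}) with $Y=-\langle F(z)\rangle$, which keeps the mean at zero. Record this $Y(t)$, and from now on regard it as a fixed function of time. On $[0,T]$ write the solution as $z(t)=\delta e^{(\alpha+i\omega)(t-T)}v(t)$. Then
\begin{equation}\label{clamp}
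\dot v_j=-\delta^2e^{2\alpha(t-T)}(1+ic)\big(|v_j|^2v_j-\langle|v|^2v\rangle\big).
\end{equation}
Thus $v$ follows a fixed cubic field for an effective time of at most $\delta^2/(2\alpha)$. Fix $\delta$ so small that $v(0)=\zeta^*$ implies $v(t)\in\mathcal U$ on $[0,T]$, for every $T$. Put $z^*=\lambda_0\zeta^*$, with $\lambda_0$ from Lemma~\ref{Lexact}(ii).

Choose $r>\alpha/2$ with $(2-\kappa)r<\alpha$. The linear map
\begin{equation}\label{flat}
e^{-i\omega T}e^{-2rT}\diag(\ell,\ell^{-1})
\end{equation}
takes the real point $\lambda z^*$ to $\delta e^{-(\alpha+i\omega)T}\zeta^*$ for a suitable $\ell$, with $\log\ell=(2r-\alpha)T+O(1)$. Since $2r-\alpha<\kappa r$, it belongs to $\cS$ for large $T$. Let $\psi$ be this map, followed by the time-$T$ map of the recorded stimulus, followed by $\chi_{v(T)}$. Then $\psi(\lambda z^*)=z^*$.

During the middle stage $\int_0^T|z_k|^2\,\mathrm dt=O(1)$. The transverse linearization $DF(z_k)-A$ has trace $2\alpha-4|z_k|^2$, and the trace on $E$ is given by (\ref{div}). The logarithms of the block determinants of $D\psi(\lambda z^*)$ are therefore
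\begin{equation}\label{dets}
(2\alpha-4r)T+O(1)\quad\text{(transverse)},\qquad
4m(r_0-r)T+O(1)\quad\text{(on $E$)},
\end{equation}
where $r_0=\alpha/2+A/(2m)$. For $\alpha>0$, the condition $A<A_m$ is equivalent to $(2-\kappa)r_0<\alpha$. So we may take $r$ slightly above $r_0$ and $T$ large.
\end{proof}

From now on $A<A_m$. Call $\phi\in\cS$ a \emph{loop} if $\phi(z^*)=z^*$ and all blocks of $D\phi(z^*)$ have positive determinant. Loops form a semigroup. Lemma~\ref{Lreturn} with $\lambda=1$ gives a loop that contracts volume in every block, but it may still have unstable directions. We remove them by the method of mixing Lyapunov exponents, due to Ma\~n\'e \cite{Man} and developed in \cite{BDP,BB}. Those works perturb the derivative freely. The next lemma obtains the required mixing from the stimulus.

\begin{lemma}\label{Ltang}
Fix a block, of size $n$, and nonzero subspaces $P,Q\subset\R^n$ with $\dim P+\dim Q=n$. There is a loop whose derivative $B$ in this block satisfies $BP\cap Q\ne0$.
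\end{lemma}

\begin{proof}
By Lemma~\ref{Llie}, the derivatives $D\Phi_\theta(\zeta^*)$ of Lemma~\ref{Lexact}(i) include a full symplectic group in this block. Let $\sigma$ be its symplectic form. The group is generated by the transvections $y\mapsto y+t\sigma(v,y)v$. Choose orthonormal bases of $P$ and $Q$, and put $\Delta(h)=\det[hP,Q]$. We claim that $\Delta$ takes both signs on the group.

The group is transitive on nonzero vectors, so $\Delta$ has a zero. It does not vanish identically. Indeed, if $0\ne x\in hP\cap Q$, choose $v\notin hP+Q$ with $\sigma(v,x)\ne0$. The corresponding transvection lowers $\dim(hP\cap Q)$, and we can repeat this until the intersection is zero. Finally, if $h_t$ is a one-parameter group of transvections, then $\Delta(h_th)$ is an affine function of $t\in\R$. If $\Delta$ never changed sign, all these functions would be constant, and so would $\Delta$. This proves the claim.

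The pairs of orthonormal frames form a compact set. Hence finitely many group elements give both signs, with a uniform margin, for all pairs $(P,Q)$ of the given dimensions. Concatenating flows, we may take these elements from a single family $\Phi_\theta$. Approximate it by Lemma~\ref{Lexact}(i), with $\delta\zeta^*=z^*$. This gives a family with $\phi_\theta(z^*)=\lambda z^*$ for which $\det[D\phi_\theta(z^*)P,Q']$ changes sign for \emph{every} $Q'$ of the same dimension as $Q$. Now take $\psi$ from Lemma~\ref{Lreturn} and $Q'=D\psi(\lambda z^*)^{-1}Q$. The determinant vanishes at some $\theta$, and $\psi\phi_\theta$ is the required loop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
Consider a loop whose block determinants are all less than one. For a block $G$ of size $n$, let $\mu_1\ge\dots\ge\mu_n$ be the moduli of its eigenvalues. Define
\[
\mathcal E=\sum_{G}\sum_{k=1}^{n-1}\Big[\log(\mu_1\cdots\mu_k)-\frac kn\log\det G\Big],\qquad
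\mathcal D=\min_G(-\log\det G)>0 .
\]
Every term of $\mathcal E$ is nonnegative, so in each block $\log\mu_1\le\mathcal E-\mathcal D/(2m)$. It suffices to make $\mathcal E/\mathcal D$ small.

If $\mathcal E>0$, some block $G$ has a gap $\gamma=\log(\mu_k/\mu_{k+1})\ge b\,\mathcal E$, where $b\in(0,1)$ depends only on $m$. Let $P$ and $Q$ be the spectral subspaces of $G$ for the first $k$ eigenvalues and for the rest. Take a loop, with block $B$, from Lemma~\ref{Ltang}, and place it between two runs of $s$ copies of the original loop.

The matrix $\wedge^kG$ has a simple dominant eigenvalue of modulus $\mu_1\cdots\mu_k$. Its other eigenvalues have moduli at most $e^{-\gamma}$ times this. If $\pi$ is the dominant spectral projection, then $BP\cap Q\ne0$ means $\pi(\wedge^kB)\pi=0$. Consequently
\[
\log\|{\wedge^k}(G^sBG^s)\|\le s\big[2\log(\mu_1\cdots\mu_k)-\gamma\big]+o(s).
\]
For every other index and block, the same bound holds without $\gamma$. The new loop thus has
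\[
\mathcal E'\le(2-b)s\,\mathcal E+o(s),\qquad \mathcal D'=2s\,\mathcal D+O(1).
\]
For large $s$ we get $\mathcal E'/\mathcal D'\le(1-b/3)\,\mathcal E/\mathcal D$. After finitely many repetitions, all eigenvalues lie inside the unit circle.

In an adapted norm, the resulting loop contracts a small closed ball about $z^*$ into its interior. So does the time-$T$ map of any stimulus that approximates the loop closely enough. Extend this stimulus periodically. The unique fixed point in the ball is exponentially stable. It lies in $E$ because $E$ is invariant, and in $E^\circ$ because the ball is small.

It remains to reach this ball. The states with $N$ distinct coordinates form a connected open set, on which the polynomial Hamiltonian fields span every tangent space. A finite composition of their flows therefore takes the initial state arbitrarily close to $\zeta^*$. By the proof of Lemma~\ref{Lexact}, followed by a translation, some element of $\cS$ takes it to $\lambda v'$, where $\langle v'\rangle=0$ and $|v'-\zeta^*|<\eta$, with $\eta$ as small as we wish.

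If $A\ge a$, apply $\diag(\lambda^{-1},\lambda e^{-4\tau})$ with $\tau$ large. If $A<a$, multiply by $\lambda^{-1}\delta e^{-(\alpha+i\omega)T}$, which is in $\cS$ for large $T$. Then apply the stimulus that keeps the mean of this state at zero for a time $T$, and then the map $\chi_{v(T)}$ from Lemma~\ref{Lreturn}. By (\ref{clamp}), errors in $v$ grow by a factor bounded independently of $\lambda$ and $T$. In both cases we arrive within $O(\eta)$ of $z^*$. An actual stimulus approximating this element of $\cS$ completes the proof.
\end{proof}

We turn to Theorem~\ref{T2}. The idea of extracting arbitrary dynamics from a return map tangent to the identity comes from \cite{BD,Tur}. The approximation by divergence-free polynomial fields follows Anders\'en and Lempert \cite{AL}. The work here is to produce the necessary return maps within (\ref{model}).

\begin{proof}[Proof of Theorem~\ref{T2}]
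Call a loop \emph{good} if its transverse blocks have Euclidean norm less than one. Write $M$ for the block of a loop on $E$.

\emph{Step 1: every matrix of positive determinant is the block $M$ of a good loop.}
Let $\mathbb G$ be the product of $SL_{2m}$ and one $SL_2$ for each transverse block, and let $\mathbb K$ be its subgroup of blockwise rotations. By Lemma~\ref{Llie}, there are fields in $\mathfrak g$ that vanish at $\zeta^*$ and whose derivatives form a basis of the Lie algebra of $\mathbb G$. Repeat this list sufficiently many times. Then $\theta\mapsto D\Phi_\theta(\zeta^*)\in\mathbb G$ takes each value in $\mathbb K$ at an interior point where it is a submersion. As $\mathbb K$ is compact, the same holds for $D\phi_\theta(z^*)$, with each block normalized to determinant one, when the approximation in Lemma~\ref{Lexact}(i) is close enough. Here again $\phi_\theta(z^*)=\lambda z^*$.

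Take $\psi$ as constructed in Lemma~\ref{Lreturn}, with $r$ near $r_0$ on either side. In each block write $D\psi(\lambda z^*)=R_1\Sigma R_2$, where $R_1,R_2$ are rotations and $\Sigma$ is positive diagonal. Let $Z$ be a signed cyclic permutation matrix of determinant one. Choose $\theta$ so that each block of $D\phi_\theta(z^*)$ is a positive multiple of $R_2^{-1}ZR_1^{-1}$. In a block of size $n$ we have $(\Sigma Z)^n=\pm(\det\Sigma)I$. So every block of the loop $(\psi\phi_\theta)^{4m}$ is a positive scalar. The determinants contributed by $\phi_\theta$ are bounded above and below independently of $T$. By (\ref{dets}), the two choices of $r$ give good loops with $M=\mu_-I$ and $M=\mu_+I$, where $\mu_-<1<\mu_+$.

Multiplying (\ref{flat}) on the right by $\diag(1,\beta)$, with $\beta$ near one, keeps it in $\cS$ and does not change the orbit of the real point $\lambda z^*$. The parameter $\beta$ supplies the direction transverse to $SL_{2m}$. Thus $(\theta,\beta)\mapsto\diag(1,\beta)D\phi_\theta(z^*)|_E$ is a submersion into $GL_{2m}$ at the chosen points, provided the approximation was close enough. This requirement does not depend on $\psi$. Hence all matrices near $\mu_\pm I$ come from good loops.

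Adjust $\mu_+$ slightly so that a product of positive powers of $\mu_+$ and $\mu_-$ equals one. Then a whole neighborhood of $I$ comes from good loops. It generates the connected group $GL_{2m}^+$ as a semigroup.

\emph{Step 2: there is a good loop with $M=I$ and a nonradial quadratic term.}
Write a germ fixing $z^*$ in $E$ as
\[
\phi(z^*+v)=z^*+M\big(v+q_\phi(v)\big)+O(|v|^3),
\]
with $q_\phi$ quadratic. Then $q_{\phi'\phi}=q_\phi+M^*q_{\phi'}$, where $(M^*q)(v)=M^{-1}q(Mv)$. Call a quadratic field \emph{radial} if it is a linear form times $v$, and compute modulo radial fields.

Suppose that $q_\phi=0$ for every loop with $M=I$. Composing with a loop whose block is $M^{-1}$ shows that $q_\phi$ depends only on $M$. Let $q_0$ be its value at $M=2I$. Since $M$ commutes with $2I$, we have $q_0+2q_\phi=q_\phi+M^*q_0$, that is,
\begin{equation}\label{cob}
q_\phi=M^*q_0-q_0 .
\end{equation}
The germs satisfying (\ref{cob}) form a group that is closed under $C^2$ limits.

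Apply Lemma~\ref{Lexact}(i) to $e^{\theta X}$, $0\le\theta\le1$, where $X_j=i\prod_k(x_j-x_k^*)^2$. The germ $\phi_0^{-1}\phi_1=(\psi\phi_0)^{-1}(\psi\phi_1)$ satisfies (\ref{cob}). As the approximation improves, it tends to a rescaled copy of $e^X$. This limit has $M=I$, and its quadratic term is nonzero and divergence free, hence not radial. That contradicts (\ref{cob}).

So some loop with $M=I$ has a nonradial quadratic term. Compose it with the $n$th power of a good loop with $M=I$. The result is good for large $n$, and its quadratic term $q$ is nonradial for all but at most one $n$.

\emph{Step 3: magnification.}
For $\phi\in\cS$ and $v\in E$ put $\phi^\epsilon(v)=\epsilon^{-1}(\phi(z^*+\epsilon v)-z^*)$, and let $\epsilon\to0$. The loops of Step 1 converge to arbitrary elements of $GL_{2m}^+$. Common translations of size $\epsilon$, conjugated by these maps, give all translations of $E$. The loop of Step 2 has $\phi^\epsilon(v)=v+\epsilon q(v)+O(\epsilon^2)$, so its $\lfloor t/\epsilon\rfloor$th iterate converges to $e^{tq}$ on compact sets where this flow is defined. Conjugation by $-I$ gives negative times.

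Every finite composition of orientation-preserving affine maps and flows of $q$ is therefore a limit of maps $\phi^\epsilon$ with $\phi\in\cS$. Each such limit uses translations and finitely many different good loops, evaluated within $O(\epsilon)$ of $z^*$. For small $\epsilon$, the transverse blocks of the composition thus have norm less than one.

Under $SL_{2m}$, the quadratic fields split into two inequivalent irreducible modules, the radial and the divergence-free fields. So the Lie algebra generated by $q$ and the affine fields contains $v_1^2\partial_2$, in real coordinates on $E$. As in Lemma~\ref{Llie}, it contains $v_1^n\partial_2$ for every $n$. The homogeneous divergence-free fields of each degree form an irreducible module, so it contains all divergence-free polynomial fields. The Lie--Trotter argument of Lemma~\ref{Lexact} approximates their flows by the compositions above.

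After composing $f$ with affine maps, we may assume that $0\in\mathbb B$, $f(0)=0$ and $Df(0)=I$. Then $f_t(v)=f(tv)/t$, $0\le t\le1$, is a volume-preserving isotopy from the identity to $f$ on a convex neighborhood of $\mathbb B$. Its generating field is divergence free on a contractible domain at each time. Freeze this field on short time intervals. By the Poincar\'e lemma each frozen field has a potential, and polynomial approximation of the potential gives divergence-free polynomial approximations of the field on compact sets.

Hence $f$ is approximated in $C^s(\mathbb B)$ by some $\phi^\epsilon$ with $\phi\in\cS$, with contracting transverse blocks and with $\epsilon$ as small as we wish. Keeping $\epsilon$ fixed, approximate $\phi$ by the time-$T$ map of a smooth stimulus with compact support, and extend that stimulus periodically.
\end{proof}

The stable solutions of Theorem~\ref{T1}(a) also occur for any smooth planar oscillator sufficiently near a nondegenerate supercritical Hopf bifurcation. Let its normal form have linear coefficient $\varepsilon a+i\nu$ and limiting nonisochronicity $c$. Fix $N$, the partition and $A<A_m$, and let $Y$ be the stimulus constructed for $\omega=0$. Use the coupling $\varepsilon A$ and the stimulus $\varepsilon^{3/2}e^{i\nu't}Y(\varepsilon t)$, where $\nu'=\nu+O(\varepsilon^2)$ is chosen to make this stimulus periodic. In the variables $\varepsilon^{-1/2}e^{-i\nu't}z_j$ and the time $\varepsilon t$, the system converges to (\ref{model}) in $C^1$ on compact sets, uniformly in time. The contraction of the ball about $z^*$ therefore persists for small $\varepsilon$.

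To conclude, periodic events can sustain $m$ groups in the population (\ref{model}) exactly when $A<A_m$. For $|c|\le\sqrt3$ and $m\ge3$ this threshold separates two extremes: at or above it there is no $m$-group attractor, and below it there are all the attractors supplied by Theorem~\ref{T2}. Our stimuli are specially designed. We obtain no bounds on their amplitude or period, or on the size of the basins, and other attractors may coexist with those constructed. The threshold also relies on the oscillators being identical. For instance, the simulations of \cite{SCL2} use $a=1$, $A=1.1$ and $c=1.5$, with a narrow Lorentzian distribution of frequencies. By (\ref{pair}), identical oscillators synchronize under every stimulus at these values, so the spread of frequencies is essential to the sustained ERD seen there.

\end{document}
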